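\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FOLDN}{FO\lambda^{\Delta\mathbb{N}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\defeq}{\triangleq}
\newcommand{\w}[1]{\mathit{#1}}
\newcommand{\atom}[1]{\langle #1\rangle}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\Con}{\mathsf{Con}}
\newcommand{\Term}{\mathsf{Term}}
\newcommand{\Fix}{\mathsf{Fix}}

\title{Reasoning with a Bounded Occurs Check\\ in a Logic of Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meta-logic $\FOLDN$ of McDowell and Miller supports induction on the
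height of object-level derivations, but not on the types or formulas that
those derivations mention. We ask what this costs when derivations are
finite, definitions are finite and stratified by levels, and case analysis
uses pattern unification. Under these conditions the logic derives neither
the consistency of minimal logic nor the termination of simply typed
$\lambda$-terms, when both are stated for McDowell and Miller's own
specification of typing. Auxiliary definitions do not help. Neither do
excluded middle, true arithmetic, induction on definitions, or the
$\nabla$-quantifier of the logic $\G$ that underlies Abella. The reason is
that such a derivation performs occurs checks of bounded depth, and so
remains sound for recursive types whose cycles are long. For first-order
Horn specifications we prove that, given true arithmetic, this is the only
obstacle. An implication between judgments is derivable from arithmetic
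with occurs checks of depth at most $k$ exactly when it holds in every
algebra with injective, disjoint constructors and no cycle of length at
most $k$. Finally, one non-pattern inference, case analysis on $x=F\,x$,
makes every such implication that is true of open first-order terms
derivable from arithmetic, and it yields the consistency statement
outright.
\end{abstract}

\section*{INTRODUCTION}

A logic of definitions reasons about a computational system through the
clauses that specify it. In the framework of McDowell and Miller
\cite{MM}, the clauses belong to a small specification logic, and
derivability in that logic is defined in the meta-logic $\FOLDN$.
Induction is available on the height of a derivation. Whatever is known
about syntax comes from unification, which drives case analysis. Since
higher-order unification can produce infinitely many cases, McDowell and
Miller rely on higher-order patterns to keep derivations finite. The later
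logic $\G$ \cite{GMN08,GMN12} follows the same design.

In this setting McDowell and Miller derive subject reduction and
determinacy of evaluation for the $\lambda$-calculus. Two equally familiar
properties of their specification are absent from their list:
\begin{align*}
\Con:&\quad \forall m\,(\rhd(\w{typeof}\;m\;\w{gnd})\supset\bot),\\
\Term:&\quad \forall m\forall t\,(\rhd(\w{typeof}\;m\;t)\supset
                 \exists v\,\rhd(m\Downarrow v)).
\end{align*}
Here $\rhd$ is derivability in the specification logic. The first formula
says that the base type is uninhabited, that is, that natural deduction for
minimal implicational logic is consistent. The second says that typable
programs terminate. The usual proofs of both use recursion on types, but
the specification never asserts that the types inside a typing derivation
are finite. A development of termination in Abella \cite{GMN09} adds a
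well-formedness premise to the typing rules, and also uses a definition
that is not stratified by levels. Are such devices only a convenience? One
might expect so, since $\FOLDN$ contains Heyting arithmetic and its
unification includes the occurs check.

We show that some additional device is necessary. Neither $\Con$ nor
$\Term$ has a finite derivation that uses pattern unification and a finite,
level-stratified definition. This remains so in classical $\G$ with
induction on definitions and all true arithmetical sentences as assumptions
(Theorem~\ref{thm:under}). Each occurs check refutes a cycle of one
particular length, and induction cannot combine these refutations into a
refutation of all cycles.

For first-order Horn specifications the same idea gives an exact answer.
Relative to true arithmetic, occurs checks of depth at most $k$ derive
precisely those implications between judgments that survive the addition of
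cyclic data with no cycle of length at most $k$
(Theorem~\ref{thm:exact}). The criterion makes fine distinctions. For the
implicational sequent calculus, admissibility of cut is derivable in this
sense when initial sequents are atomic, and underivable when they are
arbitrary. The gap between derivable and true implications is closed by one
inference that $\FOLDN$ permits but pattern unification does not
(Theorem~\ref{thm:fix}).

Part I (Sections~\ref{sec:logic}--\ref{sec:rel1}) defines the derivations
that we study, constructs their models, and proves the underivability
results. Part II (Sections~\ref{sec:exact}--\ref{sec:rel2}) proves the
characterization and treats the additional inference.
Section~\ref{sec:concl} states what remains open.

\section*{Part I: MODELS WITH LONG CYCLES}

We first attach a bound to each derivation that uses pattern unification.
We then show that the derivation is sound for syntax with cycles longer
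than that bound, and apply this to typing.

\section{A description of the derivations}
\label{sec:logic}

\subsection{The meta-logic}

The logic $\FOLDN$ is an intuitionistic sequent calculus with cut. Its
terms are simply typed $\lambda$-terms modulo $\beta\eta$, and its
quantifiers range over types that do not contain the type of formulas. The
predicate $\w{nat}$, on the type $\w{nt}$, has right rules for $z$ and $s$
and a left rule giving induction for arbitrary formulas.

A \emph{definition} is a set of clauses $\forall\bar x\,[H\defeq B]$ with
$H$ atomic. Except in Proposition~\ref{prp:ground}, definitions are finite
and satisfy the level restriction of \cite{MM}. Thus no predicate in $B$
has a higher level than that of $H$, and those in the antecedent of an
implication have a lower level. The rule $\w{def}\mathcal R$ infers
$\Gamma\longrightarrow H\theta$ from $\Gamma\longrightarrow B\theta$. The
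rule $\w{def}\mathcal L$ infers $D,\Gamma\longrightarrow C$ from the
sequents
\[
 B\theta,\Gamma\theta\longrightarrow C\theta ,
\]
where $H\defeq B$ ranges over the clauses, renamed apart, and $\theta$ over
a complete set of unifiers of $D$ and $H$. Completeness is understood on
the variables of the conclusion and of the clause. Equality at any type is
defined by $X\equiv X\defeq\top$.

An \emph{arithmetical sentence} uses equality on $\w{nt}$ and the usual
recursively defined predicates for sum and product, with quantifiers
restricted to $\w{nat}$. A derivation of $C$ \emph{from arithmetic} is a
derivation of $\Gamma\longrightarrow C$ for some finite set $\Gamma$ of
true arithmetical sentences.

\begin{table}[t]
\caption{The specification logic, and clauses for typing and evaluation}
\label{tab:spec}
\[
\begin{array}{rcl}
\hline
\w{seq}_I\;(A'::L)\;\atom A&\defeq&\w{element}\;A\;(A'::L)\\
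\w{seq}_I\;L\;\w{tt}&\defeq&\top\\
\w{seq}_{s\,I}\;L\;(B\mathbin{\&}C)&\defeq&
   \w{seq}_I\;L\;B\land\w{seq}_I\;L\;C\\
\w{seq}_{s\,I}\;L\;(A\Rightarrow B)&\defeq&\w{seq}_I\;(A::L)\;B\\
\w{seq}_{s\,I}\;L\;(\bigwedge B)&\defeq&\forall x\;\w{seq}_I\;L\;(B\,x)\\
\w{seq}_{s\,I}\;L\;\atom A&\defeq&
   \exists b\,(\w{prog}\;A\;b\land\w{seq}_I\;L\;b)\\[6pt]
\w{typeof}\;(\w{abs}\;R)\;(\w{arr}\;T\;U)&\leftarrow&
   \bigwedge x\,(\w{typeof}\;x\;T\Rightarrow\atom{\w{typeof}\;(R\,x)\;U})\\
\w{typeof}\;(\w{app}\;M\;N)\;T&\leftarrow&
   \atom{\w{typeof}\;M\;(\w{arr}\;U\;T)}\mathbin{\&}\atom{\w{typeof}\;N\;U}\\
\w{abs}\;R\Downarrow\w{abs}\;R&\leftarrow&\w{tt}\\
\w{app}\;M\;N\Downarrow V&\leftarrow&
   \atom{M\Downarrow\w{abs}\;R}\mathbin{\&}\atom{R\,N\Downarrow V}\\
\hline
\end{array}
\]
\end{table}

Table~\ref{tab:spec} recalls the encodings that we need from \cite{MM}.
There $\w{element}$ is list membership, and $A\leftarrow B$ stands for
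$\w{prog}\;A\;B\defeq\top$. Object terms and object types both have the
base type $i$. We write $\rhd A$ for
$\exists h\,(\w{nat}\;h\land\w{seq}_h\;\w{nil}\;\atom A)$. A derivation may
use any additional constants and any auxiliary definition, provided that
it adds no clauses for the predicates already fixed.

\subsection{The depth of a derivation}

An instance of $\w{def}\mathcal L$ poses one system of equations for each
clause of the predicate concerned. Write equations, in either orientation,
in $\eta$-long $\beta$-normal form. A head is \emph{rigid} if it is a
constant or a bound variable. Below, $F$ and $G$ are free variables, $H$
and $H_j$ are new free variables, and each of $\bar y$ and $\bar z$ is a
list of distinct bound variables. Substitutions apply to the whole system.

\begin{enumerate}
\item[(U1)] Delete $t=t$.
\item[(U2)] Given $\lambda\bar x.h\,\bar s=\lambda\bar x.h'\,\bar t$ with
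rigid heads, fail if $h\ne h'$. Otherwise replace it by the equations
$\lambda\bar x.s_j=\lambda\bar x.t_j$.
\item[(U3)] Given $F=t$, up to $\eta$, with $F$ not free in $t$, substitute
$t$ for $F$.
\item[(U4)] Given $\lambda\bar x.F\,\bar y=\lambda\bar x.h\,t_1\cdots t_n$
with $h$ rigid, fail if $h$ is in $\bar x$ but not in $\bar y$. Otherwise
substitute $\lambda\bar y.h\,(H_1\bar y)\cdots(H_n\bar y)$ for $F$.
\item[(U5)] Given $\lambda\bar x.F\,\bar y=\lambda\bar x.G\,\bar z$ with
$F\ne G$, substitute $\lambda\bar y.H\,\bar w$ for $F$ and
$\lambda\bar z.H\,\bar w$ for $G$, where $\bar w$ lists the variables
common to $\bar y$ and $\bar z$. If $F=G$, substitute
$\lambda\bar y.H\,\bar w$, where $\bar w$ lists those $y_j$ that equal
$z_j$.
\item[(U6)] Fail on $\lambda\bar x.F\,\bar y=\lambda\bar x.t_0$ if there is
a sequence $t_0,\ldots,t_d$ with $d\ge1$ and $t_d=F\,\bar z$, in which each
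$t_m$ with $m<d$ has a rigid head and $t_{m+1}$ is one of its arguments
with the leading abstractions removed. This is an \emph{occurs check of
depth $d$}.
\end{enumerate}

\begin{definition}
A \emph{$k$-run} is a finite sequence of these steps that ends in failure
or in the empty system and has no occurs check of depth greater than $k$.
A \emph{$k$-derivation} is a finite derivation in which every system posed
by $\w{def}\mathcal L$ has a $k$-run. A \emph{pattern derivation} is a
$k$-derivation for some natural number $k$.
\end{definition}

These steps include the standard algorithm for higher-order patterns, which
terminates on every pattern problem \cite{Miller,Nipkow}. A finite
derivation over a finite definition poses finitely many problems. If they
are all pattern problems, it is therefore a pattern derivation. Our class
is somewhat larger, since (U3) allows a non-pattern such as $R\,N$ to be
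carried along. Cut formulas, induction formulas and quantifier instances
are unrestricted.

\begin{proposition}\label{prp:basic}
The following have $0$-derivations: reflexivity and substitutivity of
$\equiv$; injectivity and distinctness of constants; and, for a predicate
$p$ with clauses $\forall\bar x_j[p\,\bar t_j\defeq B_j]$, the inversion
formula
\[
\textstyle\forall\bar y\,\bigl(p\,\bar y\supset
  \bigvee_j\exists\bar x_j\,(\bar y\equiv\bar t_j\land B_j)\bigr).
\]
\end{proposition}
\begin{proof}
Reflexivity uses $\w{def}\mathcal R$. For the rest, apply
$\w{def}\mathcal L$ to $x\equiv y$, to $c\,\bar x\equiv d\,\bar y$, and to
$p\,\bar y$, with distinct variables throughout. Only (U1)--(U3) are
needed.
\end{proof}

Hence any intuitionistic argument from these formulas, the right rules and
natural number induction gives a $0$-derivation. This includes the theorems
of Heyting arithmetic (HA), complete induction, and the monotonicity of
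$\w{seq}_h$ in the natural number $h$.

\section{Soundness for cyclic syntax}
\label{sec:models}

\subsection{Terms over an algebra}

Fix a finite set $\Omega$ of constants with types $i\to\cdots\to i$,
possibly nullary. The signature may contain other constants, such as
$\w{abs}$.

\begin{definition}
A nonempty $\Omega$-algebra $\A$ is \emph{unambiguous} if
$c^\A(\bar a)=d^\A(\bar b)$ implies $c=d$ and $\bar a=\bar b$. Write
$a\succ b$ if $a=c^\A(\ldots,b,\ldots)$ for some $c\in\Omega$. The algebra
is \emph{$k$-acyclic} if it is unambiguous and has no cycle
$a_0\succ\cdots\succ a_d=a_0$ with $1\le d\le k$.
\end{definition}

Given an unambiguous $\A$, add its elements to the signature as new
constants of type $i$. Let $\approx$ be the congruence generated by
$\beta\eta$ and the equations $c\,\bar a\approx c^\A(\bar a)$. To compute
$\nf(t)$, take the $\eta$-long $\beta$-normal form of $t$. Then replace
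each maximal subterm of type $i$ built solely from $\Omega$ and $\A$ by its
value in $\A$. This operation commutes with renaming variables.

\begin{lemma}\label{lem:nf}
\begin{enumerate}
\item $s\approx t$ if and only if $\nf(s)=\nf(t)$.
\item Let $h\,\bar t$ have base type, where $h$ is a variable or a constant
outside $\A$. If $h\in\Omega$ and every $\nf(t_j)$ is in $\A$, then
$\nf(h\,\bar t)=h^\A(\nf(\bar t))$. Otherwise
$\nf(h\,\bar t)=h\,\nf(\bar t)$.
\item For two such terms, $h\,\bar s\approx h'\,\bar t$ implies $h=h'$ and
$\bar s\approx\bar t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $t\approx\nf(t)$, and $\nf$ is invariant under $\beta\eta$. Any
other generating step replaces $u[g/x]$ by $u[g'/x]$, where $x$ has type
$i$ and $g,g'$ are closed first-order terms with the same value in $\A$.
Substituting at base type creates no redex, so we may take $u$ to be long
normal. Evaluating maximal subterms then gives the same result on both
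sides. This proves (1). Part (2) restates the construction. In (3), either
both normal forms lie in $\A$, and unambiguity applies, or neither does,
and we compare them syntactically.
\end{proof}

The next lemma says that a bounded run cannot detect the new equations.

\begin{lemma}\label{lem:lift}
Let $\A$ be $k$-acyclic. Let $S$ be a system over the original signature
that has a $k$-run, and let $U$ be a set of unifiers of $S$ that is
complete on a finite set $V$ containing the variables of $S$. If $\sigma$
solves $S$ modulo $\approx$, then there are $\theta\in U$ and $\sigma'$
such that $x\sigma\approx x\theta\sigma'$ for all $x\in V$.
\end{lemma}
\begin{proof}
We show that a system with a solution $\sigma$ modulo $\approx$ admits no
failure step of the run. We also show that, for every other step, $\sigma$
factors through the substitution of that step and a solution of the new
system. Choose bound variables away from $\sigma$, and new variables
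outside $V$.

Step (U1) is trivial, and (U2) is Lemma~\ref{lem:nf}(3). In (U3) we have
$F\sigma\approx t\sigma$, so $\sigma$ itself serves. For the other steps,
write $\nf(F\sigma)=\lambda\bar y.u$.

In (U4), $u=\nf(h\,(\bar t\sigma))$. By Lemma~\ref{lem:nf}(2), the free
variables of each $\nf(t_j\sigma)$ are free in $u$, and so is $h$ if it is
a variable. The only members of $\bar x$ free in $u$ belong to $\bar y$.
So the step does not fail, and we assign
$\lambda\bar y.\nf(t_j\sigma)$ to $H_j$.

In (U5) with $F\ne G$, the term $u$ is also the body of $\nf(G\sigma)$,
written with binders $\bar z$. With $F=G$, the normal forms $u$ and
$u[\bar z/\bar y]$ are identical. In both cases every member of $\bar x$
free in $u$ is in $\bar w$. We assign $\lambda\bar w.u$ to $H$.

In (U6), put $u_m=\nf(t_m\sigma)$. Then $u_0=u$ and
$u_d=u[\bar z/\bar y]$ have the same size, where elements of $\A$ have size
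one. Apply Lemma~\ref{lem:nf}(2) for each $m<d$. If $u_m\notin\A$, then
$u_{m+1}$ is a proper subterm of $u_m$. If $u_m\in\A$, then $u_{m+1}\in\A$
and $u_m\succ u_{m+1}$. The size never increases, so the first case never
occurs. Thus $u\in\A$ and $u_0\succ\cdots\succ u_d=u_0$. This is impossible
because $d\le k$.

The run therefore ends in the empty system. Its composite substitution
$\theta_0$ is an ordinary unifier of $S$, and $\sigma$ factors through
$\theta_0$ modulo $\approx$ on $V$. Finally, $\theta_0$ factors through a
member of $U$.
\end{proof}

\subsection{The model}

We define a two-valued model $\M(\A)$. Its individuals are the terms over
the enlarged signature, open or closed, modulo $\approx$. Connectives and
quantifiers have their classical meaning, and $\w{nat}$ holds exactly of
the numerals. Defined predicates are interpreted level by level. At each
level we take the least interpretation in which $H\rho$ is true whenever
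$H\defeq B$ is a clause and $B\rho$ is true. The level restriction makes
this condition monotone. An undefined predicate is interpreted as empty. A
sequent $\Gamma\longrightarrow C$ is \emph{valid} if $C\sigma$ is true for
every substitution $\sigma$ that makes all of $\Gamma\sigma$ true.

\begin{theorem}[Soundness]\label{thm:sound}
If $\A$ is $k$-acyclic, then every sentence with a $k$-derivation from
arithmetic is true in $\M(\A)$. This remains so if the logic is extended by
excluded middle and by least fixed point induction on defined predicates.
\end{theorem}
\begin{proof}
The logical rules, cut and excluded middle are classically sound. The rules
for $\w{nat}$ are sound because it holds exactly of the numerals. The rule
$\w{def}\mathcal R$ and fixed point induction are sound by construction.
Distinct numerals remain distinct, so arithmetical sentences have their
standard truth values.

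Consider $\w{def}\mathcal L$ with conclusion $D,\Gamma\longrightarrow C$,
and suppose that $D\sigma$ and $\Gamma\sigma$ are true. For some clause
$H\defeq B$ and some $\rho$, we have $D\sigma\approx H\rho$ with $B\rho$
true. The clause is renamed apart, so $\sigma$ and $\rho$ combine into a
solution, modulo $\approx$, of the system for that clause. By
Lemma~\ref{lem:lift} this solution has the form $\theta\sigma'$, where
$B\theta,\Gamma\theta\longrightarrow C\theta$ is a premise. The antecedents
of that premise are true under $\sigma'$. Hence $C\sigma$ is true.
\end{proof}

\subsection{Generic quantification}

The logic $\G$ of \cite{GMN08} adds \emph{nominal constants}. Those
occurring in a formula form its \emph{support}. The rules for $\nabla x.B$
instantiate $x$ by a nominal constant outside the support of $B$. The rules
$\forall\mathcal R$ and $\exists\mathcal L$ instantiate $x$ by $y\,\bar a$,
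where $y$ is new and $\bar a$ lists the support. The initial rule
identifies formulas up to a permutation of nominal constants. Clauses have
the form $\forall\bar x\,[(\nabla\bar z.H)\defeq B]$ and contain no nominal
constants.

For the definition rules on an atom $D$ with support $\bar a$, choose new
nominal constants $\bar c$ for $\bar z$. Replace each eigenvariable $y$ of
the sequent by $y'\,\bar c$ and each $x$ of the clause by $x'\,\bar a$.
Primes denote the results. For each permutation $\pi$ of $\bar a\bar c$,
the left rule unifies $\lambda\bar a\bar c.D'$ with
$\lambda\bar a\bar c.\pi H'$, and each unifier $\theta$ in a complete set
contributes the premise
$(\pi B')\theta,\Gamma'\theta\longrightarrow C'\theta$. The right rule
selects $\pi$ and $\theta$ with $(\pi H')\theta=D'$, and has the premise
$\Gamma'\longrightarrow(\pi B')\theta$. In both rules $\theta$ contains no
nominal constants. We define $k$-derivations using these unification
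problems.

\begin{proposition}\label{prp:G}
Theorem~\ref{thm:sound} holds for $\G$, with the induction rule of
\cite{GMN12}, when nominal constants are added to the terms of $\M(\A)$.
\end{proposition}
\begin{proof}
Compute supports on normal forms. Let $\nabla x.B$ be true if $B[c/x]$ is
true for some $c$ outside the support of $B$. A clause now makes
$H[\bar d/\bar z]\rho$ true if $B\rho$ is true and $\bar d$ are distinct
nominal constants not occurring in $\rho$. Truth is invariant under
permutations of nominal constants, so the choice of $c$ is immaterial.

In the definition of validity, consider only substitutions $\sigma$ that
avoid the nominal constants of the sequent. When checking an inference we
may assume, by invariance, that $\sigma$ avoids all nominal constants of
that inference. The initial rule and the rules for $\nabla$ then follow
from invariance. The inductive premises of the induction rule contain no
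nominal constants, so their validity makes the invariant a prefixed point.
Only four other rules need a new argument.

For $\forall\mathcal R$ and $\exists\mathcal L$, consider an instance
$B\sigma[t/x]$, and let $\bar a$ be the support of $B$. Nominal constants
of the sequent outside $\bar a$ do not occur in $B\sigma$. We may therefore
rename them in $t$ to fresh ones without changing the truth value. Then
assign $\lambda\bar a.t$ to the new eigenvariable.

For $\w{def}\mathcal R$, assign $\lambda\bar c.y\sigma$ to each $y'$. The
premise gives a true instance of the body. The matching instance of the
head is $D\sigma$. It uses $\pi\bar c$ for $\bar z$, and its values for
$\bar x$ avoid $\pi\bar c$.

For $\w{def}\mathcal L$, let $D\sigma\approx H[\bar d/\bar z]\rho$ with
$B\rho$ true. Nominal constants of the inference outside $\bar a$ do not
occur in $D\sigma$, so we may assume that they do not occur in $\bar d$ or
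$\rho$. Now exchange each $d_j\notin\bar a$ with $c_j$, both in $\bar d$
and in $\sigma$. This changes no truth value in the conclusion. Afterwards
$\bar d=\pi\bar c$ for a permutation $\pi$ of $\bar a\bar c$, and the
members of $\bar a\bar c$ that occur in $\rho$ lie in $\pi\bar a$. Assign
$\lambda\bar c.y\sigma$ to $y'$ and $\lambda(\pi\bar a).x\rho$ to $x'$.
This substitution avoids the nominal constants of the inference, solves the
problem for $\pi$ modulo $\approx$, and makes $\pi B'$ true. Apply
Lemma~\ref{lem:lift}, temporarily regarding the remaining nominal constants
as new variables, and finish as before.
\end{proof}

\section{Consistency and termination}
\label{sec:under}

\begin{lemma}\label{lem:cycle}
Let $C[x]$ be a first-order term over $\Omega$ whose only variable $x$
occurs exactly once, at depth $k+1$. There is a $k$-acyclic algebra with an
element $e$ such that $e=C[e]$.
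\end{lemma}
\begin{proof}
Let $e$ be a new symbol. The carrier consists of the closed first-order
terms over $\Omega\cup\{e\}$ that have no subterm $C[e]$. Let
$c^\A(\bar t)$ be $e$ if $c\,\bar t$ is $C[e]$, and $c\,\bar t$ otherwise.
This algebra is unambiguous and satisfies the equation. A $\succ$-step from
an element other than $e$ leads to an immediate subterm, so every cycle
passes through $e$. A path from $e$ descends through $C[e]$, and can first
return to $e$ only after $k+1$ steps.
\end{proof}

\begin{theorem}\label{thm:under}
Neither $\Con$ nor $\Term$ has a pattern derivation from arithmetic, over
any finite level-stratified definition extending Table~\ref{tab:spec} by
auxiliary predicates. This holds in $\FOLDN$ and in $\G$, even with
excluded middle and least fixed point induction. In $\G$ it holds whether
the clause for $\bigwedge$ uses $\forall$ or $\nabla$.
\end{theorem}
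\begin{proof}
Suppose that one of them has a $k$-derivation. Take
$\Omega=\{\w{gnd},\w{arr}\}$, write $a\to b$ for $\w{arr}\;a\;b$, and let
$u$ be $\w{gnd}\to\w{gnd}$. Lemma~\ref{lem:cycle} gives a $k$-acyclic
algebra $\A$ with an element
\[
 e=\underbrace{u\to\cdots\to u}_{k}\to e\to\w{gnd}.
\]
Consider the following $\lambda$-terms, which we identify with their
representations by $\w{abs}$ and $\w{app}$. Here $\bar I$ stands for $k$
copies of $I$.
\[
 I=\lambda y.y,\qquad
 W=\lambda y_1\cdots\lambda y_k\lambda x.\,x\,\bar I\,x,\qquad
 N_k=W\,\bar I\,W .
\]
The term $I$ has type $u$. If $x$ has type $e$, then $x\,\bar I$ has type
$e\to\w{gnd}$, so $x\,\bar I\,x$ has type $\w{gnd}$. It follows that $W$
has type $e$ and that $N_k$ has type $\w{gnd}$. This is a finite derivation
by the clauses of Table~\ref{tab:spec}, read modulo $\approx$. It keeps its
height under every instantiation of its eigenvariables. Thus
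$\rhd(\w{typeof}\;N_k\;\w{gnd})$ is true in $\M(\A)$ under either reading
of $\bigwedge$, and $\Con$ is false.

Next suppose that $\w{seq}_h\;\w{nil}\;\atom{m\Downarrow v}$ is true, where
$h$ is a numeral and $m$ represents a closed $\lambda$-term. Then that term
has a weak head normal form, which $v$ represents. This follows by
induction on $h$. Indeed, Lemma~\ref{lem:nf}(3) determines which evaluation
clause was used and identifies its components, and $R\,N$ represents the
contractum in the application case. But $N_k$ returns to itself after $k+1$
weak head reduction steps. Hence $\rhd(N_k\Downarrow v)$ is false for every
$v$, and $\Term$ is false.

Either conclusion contradicts Theorem~\ref{thm:sound} or
Proposition~\ref{prp:G}.
\end{proof}

The counterexample consists of an ordinary closed $\lambda$-term and the
type $\w{gnd}$. The cyclic type occurs only inside the typing derivation.
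So the theorem is unaffected if $\Con$ and $\Term$ assume that $m$ and $t$
are well formed, in the sense of the usual specification logic predicates.

The level restriction, on the other hand, is essential. Ground
stratification \cite{Tiu,GN} relaxes it by allowing a predicate to occur
negatively at smaller arguments.

\begin{proposition}\label{prp:ground}
With the ground stratified clause
$\w{tv}\;(\w{arr}\;T\;U)\defeq\w{tv}\;T\supset\w{tv}\;U$ as the only clause
for $\w{tv}$, the formula $\Con$ has a $0$-derivation. Thus, for pattern
derivations, ground stratified definitions are not conservative over
level-stratified ones.
\end{proposition}
\begin{proof}
By complete induction on $h$, derive the following: if $\w{tv}\;u$ holds
for every member $\w{typeof}\;x\;u$ of $L$, then
$\w{seq}_h\;L\;\atom{\w{typeof}\;m\;t}$ implies $\w{tv}\;t$. The case of an
assumption is immediate. The application case is modus ponens. In the
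abstraction case, instantiate the quantifier by $\w{gnd}$ and introduce an
implication. Finally, $\w{tv}\;\w{gnd}$ matches no clause. All case
analyses follow from the formulas of Proposition~\ref{prp:basic}.
Nonconservativity follows from Theorem~\ref{thm:under}.
\end{proof}

\section{Related work}
\label{sec:rel1}

The occurs check corresponds to an infinite axiom scheme in Clark's
equality theory \cite{Clark}. It is well known that finitely many instances
leave room for long cycles, and that observation is the starting point of
our models. Kov\'acs, Robillard and Voronkov \cite{KRV} avoid the infinite
scheme in first-order theorem proving by postulating an irreflexive subterm
relation. Section~\ref{sec:models} shows that the obstruction persists
under higher-order pattern unification, induction and $\nabla$.

The terms $N_k$ are a padded form of Curry's paradox \cite{Curry}. Mendler
\cite{Mendler} showed that negative recursive type equations destroy
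normalization. Our contribution here is the consequence for meta-logics.
Gacek, Miller and Nadathur \cite{GMN09} prove termination for a
call-by-value calculus with type annotations. They use both a
well-formedness premise and a reducibility predicate defined by recursion
on types. We know of no earlier proof that consistency or termination is
underivable by pattern unification when both devices are withheld.

\section*{Part II: THE PROPERTIES THAT CAN BE DERIVED}

We now prove a converse to the soundness theorem for first-order
specifications. Inside the meta-logic, we extract a finite set of equations
from an object-level derivation, reason about that set in arithmetic, and
transfer the result back. The same method shows how to lift the bound on
the occurs check.

\section{First-order specifications}
\label{sec:exact}

A \emph{first-order specification} $P$ is a finite set of Horn clauses
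whose terms are built from $\Omega$ and variables of type $i$. It is
represented by $\w{prog}$ clauses whose bodies are conjunctions of atoms. A
\emph{property} of $P$ is a sentence
\[
 \Phi:\quad\forall\bar x\,(\rhd(p\,\bar x)\supset\rhd(q\,\bar x)).
\]
By adding clauses for $p$ and $q$, we can express in this form any
implication between formulas built from judgments and first-order equations
by $\land$, $\lor$, $\exists$, $\top$ and $\bot$. The property \emph{holds
in} an algebra $\A$ if $p$ is contained in $q$ in the least model of $P$
over $\A$.

\begin{theorem}\label{thm:exact}
Let $\Phi$ be a property of a first-order specification and let $k\ge0$.
Then $\Phi$ has a $k$-derivation from arithmetic in $\FOLDN$, with suitable
auxiliary definitions, if and only if it holds in every $k$-acyclic
algebra. Passing to $\G$ and adding excluded middle and least fixed point
induction gives no further such properties.
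\end{theorem}

The proof occupies the next two subsections.

\subsection{An arithmetical form of the property}

For $k\le\infty$, let $T_k$ be the Horn theory consisting of:
\begin{enumerate}
\item the clauses of $P$;
\item reflexivity, symmetry, transitivity and congruence for $=$;
\item $c\,\bar x=c\,\bar y\to x_j=y_j$ and $c\,\bar x=d\,\bar y\to\bot$,
for distinct $c,d\in\Omega$;
\item $x=c_1(\ldots c_2(\ldots c_n(\ldots x\ldots)\ldots)\ldots)\to\bot$,
for finite $n$ with $1\le n\le k$, where the omitted arguments are distinct
new variables.
\end{enumerate}
This theory is finite when $k$ is. A \emph{fact} is a first-order equation,
an atom, or $\bot$, with variables among $v_0,v_1,\ldots$. For a finite set
$E$ of equations, write $E\vdash_k\alpha$ if the fact $\alpha$ can be
obtained from $E$ by instances of the clauses of $T_k$. The variables of
$E$ are treated as constants. Under a standard coding, the following is an
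arithmetical sentence:
\[
 \Phi_k:\quad\text{for all $E$ and $\bar t$, if }E\vdash_k p\,\bar t
 \text{, then }E\vdash_k q\,\bar t\text{ or }E\vdash_k\bot .
\]

\begin{lemma}\label{lem:arith}
If $\Phi$ holds in every $k$-acyclic algebra, then $\Phi_k$ is true.
\end{lemma}
\begin{proof}
Suppose that $E\nvdash_k\bot$. Let $\A$ be the algebra of first-order terms
modulo the congruence $E\vdash_k s=t$. It is unambiguous by (3) and
$k$-acyclic by (4). The atoms derivable from $E$ are closed under $P$ and
under this congruence. By induction on their derivations, they belong to
every model of $P$ over $\A$. So they form the least model, and
$E\vdash_k p\,\bar t$ implies $E\vdash_k q\,\bar t$.
\end{proof}

\subsection{Reasoning about the equations in the meta-logic}

An \emph{environment} is a list of terms of type $i$ whose length satisfies
$\w{nat}$. Its entry at position $n$ is the value of $v_n$. It
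\emph{covers} an expression if it has an entry for each variable of that
expression. Codes of first-order terms are evaluated by the clauses
\[
\begin{array}{rcl}
\w{nth}\;z\;(X::R)\;X&\defeq&\top\\
\w{nth}\;(s\,N)\;(Y::R)\;X&\defeq&\w{nth}\;N\;R\;X\\
\w{val}\;R\;T\;X&\defeq&\exists n\,(\mathrm{Var}(T,n)\land\w{nth}\;n\;R\;X)\\
\w{val}\;R\;T\;(c\,\bar X)&\defeq&
  \exists\bar t\,(\mathrm{App}_c(T,\bar t)\land
  \w{val}\;R\;t_1\;X_1\land\cdots\land\w{val}\;R\;t_r\;X_r),
\end{array}
\]
with one clause of the last kind for each $c\in\Omega$, of arity $r$. The
arithmetical formulas $\mathrm{Var}$ and $\mathrm{App}_c$ say that $T$
codes $v_n$ and $c\,\bar t$, respectively. The level restriction holds once
$\w{val}$ is given a sufficiently high level.

Induction on positions and codes, with Proposition~\ref{prp:basic}, gives
$0$-derivations of three facts. An environment can be extended at its end
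by any term. A covered term has exactly one value. That value is preserved
by extension.

An equation \emph{holds under} $R$ if its two sides have a common value. An
atom $p\,\bar t$ holds under $R$ if $\bar t$ have values $\bar x$ with
$\rhd(p\,\bar x)$. The fact $\bot$ never holds. There are finitely many
predicates, so a single formula expresses that a coded fact holds under
$R$.

\begin{lemma}[Extraction]\label{lem:extract}
The following has a $0$-derivation. If an atom $\alpha$ holds under an
environment $R$, then there are an extension $R'$ and a finite set $E$ of
equations, all holding under $R'$, such that $E\vdash_0\alpha$.
\end{lemma}
\begin{proof}
Let $\alpha$ be $p\,\bar t$, let $\bar x$ be the values of $\bar t$, and
assume $\w{seq}_h\;\w{nil}\;\atom{p\,\bar x}$. Use complete induction on
$h$, generalizing over $\alpha$, $\bar x$ and $R$.

Inversion on $\w{seq}$ and $\w{prog}$ gives finitely many cases, one for
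each clause $p\,\bar s\leftarrow\alpha_1,\ldots,\alpha_n$ of $P$. In each
case there are terms $\bar y$ for the variables of the clause such that
$\bar s$ becomes $\bar x$ and each $\alpha_j$ becomes derivable with a
smaller measure. Append $\bar y$ to $R$, and rename the variables of the
clause to the new positions. The equations $\bar t=\bar s$ now hold.

Apply the induction hypothesis to $\alpha_1,\ldots,\alpha_n$ in turn,
extending the environment each time. This gives sets $E_1,\ldots,E_n$. Let
$E$ consist of these sets and $\bar t=\bar s$. All of $E$ holds under the
last environment. The clause gives $E\vdash_0p\,\bar s$, and the equality
axioms give $E\vdash_0p\,\bar t$.
\end{proof}

\begin{lemma}[Reflection]\label{lem:reflect}
For finite $k$, the following has a $k$-derivation. If all of $E$ holds
under an environment $R$ that covers $\alpha$, and $E\vdash_k\alpha$, then
$\alpha$ holds under $R$.
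\end{lemma}
\begin{proof}
Read $=$ as $\equiv$ and each atom $A$ as $\rhd A$. Every clause of $T_k$
then has a $k$-derivation. For group (1), use $\w{def}\mathcal R$ and the
monotonicity of the measure. For groups (2) and (3), use
Proposition~\ref{prp:basic}. For group (4), use one instance of
$\w{def}\mathcal L$ with no premises, whose occurs check has depth
$n\le k$.

Extend $R$ by arbitrary terms until it covers the given derivation of
$\alpha$. Show by complete induction that each line of that derivation
holds. A member of $E$ holds by assumption. Any other line is obtained from
one of the finitely many clauses of $T_k$ by substituting coded terms for
its variables. Instantiate the formula just derived for that clause with
the values of those terms. Unfolding $\w{val}$ through the fixed terms of
the clause identifies its hypotheses and conclusion with the assertions
that the corresponding lines hold. Finally, $R$ already covers $\alpha$, so
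the extension does not change its values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that $\Phi$ holds in every $k$-acyclic algebra. By
Lemma~\ref{lem:arith}, it suffices to give a $k$-derivation of
$\Phi_k\longrightarrow\Phi$. Assume $\rhd(p\,\bar x)$, and use $\bar x$ as
an environment for variables $\bar v$. Extraction gives an extension and a
set $E$ holding under it, with $E\vdash_kp\,\bar v$. By $\Phi_k$, either
$E\vdash_kq\,\bar v$ or $E\vdash_k\bot$. Reflection gives
$\rhd(q\,\bar x)$ in the first case and $\bot$ in the second.

Conversely, suppose that $\Phi$ has a $k$-derivation from arithmetic in any
of the logics mentioned. Let $\A$ be $k$-acyclic, and let $p\,\bar a$
belong to the least model of $P$ over $\A$. Then $\rhd(p\,\bar a)$ is true
in $\M(\A)$. By soundness, so is $\rhd(q\,\bar a)$. Define a map $f$ from
normal terms of type $i$ to $\A$ as follows. It fixes $\A$, satisfies
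$f(c\,\bar t)=c^\A(f(\bar t))$ for $c\in\Omega$, and sends all other terms
to one fixed element. This is an $\Omega$-homomorphism. It therefore
carries the finite Horn derivation of $q\,\bar a$ in $\M(\A)$ to a
derivation over $\A$.
\end{proof}

\subsection{The admissibility of cut}

As an application, write the implicational part of the explicit sequent
calculus of \cite{MM} as a first-order specification. The constructors are
$\w{imp}$, $\w{at}$ and list constructors on $i$. Besides the usual clauses
for membership, take
\[
\begin{array}{rcl}
\w{der}\;L\;(\w{imp}\;B\;C)&\leftarrow&\w{der}\;(B::L)\;C\\
\w{der}\;L\;D&\leftarrow&\w{mem}\;(\w{imp}\;B\;C)\;L,\ \
    \w{der}\;L\;B,\ \ \w{der}\;(C::L)\;D
\end{array}
\]
and one of the two initial clauses
\[
 \w{der}\;L\;(\w{at}\;X)\leftarrow\w{mem}\;(\w{at}\;X)\;L,
 \qquad\qquad
 \w{der}\;L\;B\leftarrow\w{mem}\;B\;L .
\]
The two calculi derive the same well-formed sequents. The cut property says
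that $\w{der}\;L\;B$ and $\w{der}\;(B::L)\;C$ imply $\w{der}\;L\;C$, with
no well-formedness assumption.

\begin{proposition}
With atomic initial sequents, the cut property has a $0$-derivation from
arithmetic. With arbitrary initial sequents, it has no pattern derivation
from arithmetic.
\end{proposition}
\begin{proof}
For the first claim, let $\A$ be unambiguous. For $b\in\A$ define a finite
formula $b|n$. If $b$ has the form $\w{at}\;x$, then $b|n$ is an atom named
$b$. If $b=\w{imp}\;b_1\;b_2$ and $n>0$, it is the implication from
$b_1|(n-1)$ to $b_2|(n-1)$. Otherwise it is an inert symbol $*$, to which
no rule applies, not even the initial rule.

A derivation over $\A$ of height $h$ uses finitely many members of its
context. Truncate these and the conclusion at any depths of at least $h$.
Induction on $h$ shows that the resulting finite sequent is derivable: a
logical rule removes one connective, and an initial rule compares only
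atoms. Truncate both premises of the cut at one sufficiently large depth.
Gentzen's proof of cut admissibility applies to the finite formulas, since
$*$ is never principal. The resulting cut-free derivation lifts to $\A$
rule by rule, because the components of a truncated implication are
truncations of its components. So the property holds in $\A$.

For the second claim, take distinct closed atoms $a$ and $c$, and write
$\Rightarrow$ for $\w{imp}$. Lemma~\ref{lem:cycle} gives a $k$-acyclic
algebra with
$e=a\Rightarrow\cdots\Rightarrow a\Rightarrow e\Rightarrow c$, where $a$
occurs $k$ times. Any context containing $a$ and $e$ derives $c$ by $k+1$
left rules, the last of which uses an initial sequent for $e$. Hence $a$
derives $e$, by $k+1$ further right rules. But no rule derives $c$ from $a$
alone, so the property fails. Both claims now follow from
Theorem~\ref{thm:exact}.
\end{proof}

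\section{One inference beyond patterns}
\label{sec:fix}

With $x:i$ and $F:i\to i$, consider the formula
\[
 \Fix:\quad\forall F\forall x\,\bigl(x\equiv F\,x\supset
    (F\equiv\lambda y.y)\lor(F\equiv\lambda y.x)\bigr).
\]

\begin{proposition}\label{prp:fix}
$\Fix$ has a finite derivation in $\FOLDN$ with a single instance of
$\w{def}\mathcal L$, which has two premises.
\end{proposition}
\begin{proof}
Let $\sigma$ unify $x$ and $F\,x$, and let $\lambda y.u$ be the normal form
of $F\sigma$. Then $x\sigma=u[x\sigma/y]$, and this substitution creates no
redex. By comparing sizes, either $u$ is $y$, or $y$ does not occur in $u$
and $u=x\sigma$. So $[\lambda y.y/F]$ and $[\lambda y.x/F]$ form a complete
set of unifiers. Each of the two premises follows by reflexivity.
\end{proof}

Call a property \emph{true} if, for all first-order terms $\bar t$,
possibly containing variables, $q\,\bar t$ follows from $P$ whenever
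$p\,\bar t$ does. This is an arithmetical assertion.

\begin{theorem}\label{thm:fix}
If a property $\Phi$ of a first-order specification is true, then
$\Fix\supset\Phi$ has a $0$-derivation from arithmetic. If HA proves that
$\Phi$ is true, no arithmetical assumption is needed.
\end{theorem}
\begin{proof}
We first show that, under the assumption $\Fix$, reflection for
$\vdash_\infty$ has a $0$-derivation. Only group (4) needs attention. Its
instances say that $s=t$ is absurd when $s$ is a proper subterm of $t$.

Say that $F$ is \emph{nonconstant} if
$\forall w\,(F\equiv\lambda y.w\supset\bot)$. Three pattern inferences
without an occurs check give the following, for each constructor $c$ and
argument position:
\begin{enumerate}
\item $\lambda y.y$ is nonconstant, by failure in (U4);
\item if $F$ is nonconstant, then so is
$\lambda y.c\,\bar a\,(F\,y)\,\bar b$, by (U4), (U2) and (U5);
\item $\lambda y.c\,\bar a\,(F\,y)\,\bar b$ differs from $\lambda y.y$, by
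failure in (U2).
\end{enumerate}
Suppose that $s$ is a subterm of $t$ and that their values are $x$ and
$x'$. Induction on the code of $t$, using (1) and (2), gives a nonconstant
$F$ with $x'\equiv F\,x$. If $s$ is a proper subterm, then $F$ also differs
from $\lambda y.y$ by (3). In that case $\Fix$ refutes $x\equiv x'$. This
one argument handles all of group (4). As in the proof of
Theorem~\ref{thm:exact}, we obtain a $0$-derivation of
$\Fix,\Phi_\infty\longrightarrow\Phi$.

It remains to prove in HA that the truth of $\Phi$ implies $\Phi_\infty$.
Suppose that $E\vdash_\infty p\,\bar t$. Run first-order unification
\cite{MaMo} on $E$. Its usual termination argument is available in HA, and
each equation that it produces is derivable from $E$ in $T_\infty$. If it
fails, then $E\vdash_\infty\bot$. Otherwise it returns a unifier $\theta$
with $E\vdash_\infty v=v\theta$ for every variable $v$. By induction on
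derivations from $E$, the substitution $\theta$ turns each derivable
equation into an identity and each derivable atom into a consequence of
$P$. Thus $p\,\bar t\theta$ follows from $P$, and so does
$q\,\bar t\theta$. The equality axioms now give
$E\vdash_\infty q\,\bar t$.
\end{proof}

This result also settles the consistency statement for the higher-order
specification of Table~\ref{tab:spec}.

\begin{corollary}
$\Con$ has a finite derivation in $\FOLDN$, over a finite level-stratified
definition and without arithmetical assumptions, in which every instance of
$\w{def}\mathcal L$ but one is justified by $0$-runs.
\end{corollary}
\begin{proof}
Take $\Omega=\{\w{gnd},\w{arr}\}$, and let these constants also serve as
the empty list and the list constructor. Specify membership and natural
deduction:
\[
\begin{array}{rcl}
\w{nd}\;G\;B&\leftarrow&\w{mem}\;B\;G\\
\w{nd}\;G\;(\w{arr}\;B\;C)&\leftarrow&\w{nd}\;(\w{arr}\;B\;G)\;C\\
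\w{nd}\;G\;C&\leftarrow&\w{nd}\;G\;(\w{arr}\;B\;C),\ \ \w{nd}\;G\;B .
\end{array}
\]
Use renamed copies of $\w{seq}$ and $\w{prog}$ for this specification, and
write $\rhd'$ for its derivability. HA proves that
$\w{nd}\;\w{gnd}\;\w{gnd}$ does not follow from it. To see this, evaluate
variables and $\w{gnd}$ as false and $\w{arr}$ as implication, and use the
soundness of truth tables. By Theorem~\ref{thm:fix}, there is a
$0$-derivation refuting $\rhd'(\w{nd}\;\w{gnd}\;\w{gnd})$ from $\Fix$.

Complete induction on $h$ gives a $0$-derivation of the following. If
$\rhd'(\w{mem}\;u\;G)$ holds for every member $\w{typeof}\;x\;u$ of $L$,
then $\w{seq}_h\;L\;\atom{\w{typeof}\;m\;t}$ implies
$\rhd'(\w{nd}\;G\;t)$. The cases of an assumption, an abstraction and an
application use the three clauses above, in order. In the abstraction case
the quantifier is instantiated by $\w{gnd}$. Taking both contexts empty
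gives $\Fix\supset\Con$. Now cut with Proposition~\ref{prp:fix}.
\end{proof}

By Theorem~\ref{thm:under}, the exceptional inference cannot be removed.

\section{Related work}
\label{sec:rel2}

Replacing a proof by its skeleton and a unification problem is a standard
technique in the study of proof length \cite{KP}.
Lemma~\ref{lem:extract} carries out that replacement inside the
meta-logic. St\"ark's theory for reasoning about Prolog programs
\cite{Stark} combines Clark's equality axioms with induction on
computations, and so resembles the first-order setting of this part.

The closest completeness result that we know is due to Murali, Pe\~na,
Jhala and Madhusudan \cite{MPJM}. They characterize unfolding followed by
quantifier-free reasoning as validity in the models of a combined
first-order theory, and explain failed proofs by nonstandard models that
inductive lemmas can exclude. Theorem~\ref{thm:exact} describes what
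remains underivable when all inductive lemmas are allowed. Its
countermodels have standard natural numbers and interpret definitions as
least fixed points. The formula $\Fix$ does the work of the subterm axioms
of \cite{KRV}, but it is already a theorem of unrestricted $\FOLDN$.

\section{Conclusion}
\label{sec:concl}

Restricting case analysis to pattern unification changes which elementary
meta-theorems a logic of definitions can prove. With finite
level-stratified definitions, each finite derivation is also sound for
syntax with sufficiently long cycles. It therefore cannot establish $\Con$
or $\Term$. For implications between judgments of a first-order
specification, and relative to true arithmetic, such cycles account for
every failure, and the single formula $\Fix$ excludes them all.

Our characterization is confined to first-order specifications. For
higher-order ones we have proved the soundness direction and settled
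$\Con$. We have not determined whether $\Fix$ suffices for $\Term$ as
encoded in Table~\ref{tab:spec}. A natural next step is to seek a version
of Theorem~\ref{thm:exact} for $\G$ and specifications with binders, using
models whose cycles may pass through abstractions.

\end{document}
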